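# Double Descent through the Lens of a Null Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a kernel model typically spikes when the model is just able to interpolate its data. Bachmann, Hofmann and Lucchi (2022) established this for the leave-one-out (LOO) loss: if the kernel matrix has Haar distributed eigenvectors, the loss at the interpolation threshold is asymptotically at least $2nA$, where $n$ is the sample size and $A\sim\Gamma(\frac12,1)$. Their proof uses a closed-form LOO formula, its spectral expansion and six auxiliary lemmas. We give a short, self-contained proof from the definition of the loss. Each residual is read off from the null vector of the kernel matrix, this vector can be taken Gaussian, and a single small coordinate gives the bound. The argument replaces the original approximation by an exact inequality with an explicit failure probability. We also make precise the sense in which the divergence is almost sure.

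## 1 Introduction

Overparametrized models often generalize well, while models that barely fit their training data generalize poorly. The resulting double descent curve (Belkin et al., 2019) is usually analyzed with random matrix theory. Bachmann, Hofmann and Lucchi (2022), cited below as [BHL], showed that its spike can also be seen in the LOO loss. Their main theoretical result, Theorem 4.3, says that at the interpolation threshold

$$L_{\mathrm{LOO}}^n(m^*)\gtrapprox 2nA,$$

with $A\sim\Gamma(\frac12,1)$ not depending on $n$, so that the loss diverges almost surely.

That proof works with a unit eigenvector, whose coordinates are dependent, and reaches the Gamma variable as a limit of rescaled Beta variables. However, the loss does not depend on the length of the eigenvector. With a suitable random length, the coordinates become independent and the Gamma variable is an exact factor of the loss. Our contributions are the following:

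- We prove the theorem in three elementary steps, with no closed-form LOO formula, spectral expansion, Beta distribution or limit in distribution.
- We obtain the exact bound $2nA$ outside an event of probability $e^{-\sqrt n/3}$. The argument also covers one-hot targets.
- We construct the joint law of the models under which $A$ is a single variable and the divergence is almost sure. Such a choice is necessary, since we show that almost sure divergence fails for independently drawn models.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and compares the two proofs, and Section 5 concludes. All proofs are in Appendix A. The proof of the main theorem, in Appendix A.2, uses no other result of this paper.

## 2 Related Work

Closed-form LOO residuals go back to Allen (1974) and Stone (1974). The version in [BHL, Theorem 3.2] is proved by replacing the held-out label with its prediction, as in Craven and Wahba (1979). Rippa (1999) gave a short derivation for kernel interpolation by padding the held-out coefficient vector with a zero, and we borrow this device. Hastie et al. (2022) and Shen et al. (2023) give formulas for minimum-norm interpolators.

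The spike in the population risk has been studied through random matrix spectra by Hastie et al. (2022), Mei and Montanari (2022) and Singh et al. (2022). Zhu and Lu (2026) describe the heavy tails of the ridgeless risk. For the LOO theorem considered here, the only earlier proof we know is that of [BHL].

Our identity (3) below appears in their proof in unit-vector form, deduced from the general formula. They also suggest informally that a small eigenvector entry causes the spike, although their proof instead bounds the sum over all entries. The Gaussian representation of a uniform direction, which they use as well, is classical. So is the size of its smallest coordinate (see Nguyen and Vu, 2016, Theorem 1.2). We prove the little that we need of both facts. What is new is the shorter route through these ingredients and the treatment of almost sure divergence.

## 3 Setting and Background

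We consider $n\ge2$ inputs $x_1,\dots,x_n$ with targets $Y\in\mathbb R^{n\times C}$. We write $Y_i$ for the $i$-th row of $Y$ and $e_i$ for the $i$-th standard basis vector. Recall that $\Gamma(\frac12,1)$ is the law of $Z^2/2$ for $Z\sim\mathcal N(0,1)$.

### 3.1 Kernel Learning

Let $K\in\mathbb R^{n\times n}$ be the positive semi-definite kernel matrix of the inputs. Kernel ridge regression with parameter $\lambda>0$ has coefficients $(K+\lambda I)^{-1}Y$. Its predictions on the inputs are $HY$, where $H=K(K+\lambda I)^{-1}$.

### 3.2 Leave-one-out Error

Delete row and column $i$ of $K$ to get $K_{-i}$, and row $i$ of $Y$ to get $Y_{-i}$. The model trained without sample $i$ has coefficients $(K_{-i}+\lambda I)^{-1}Y_{-i}$. Insert a zero row in position $i$ and call the result $\alpha^{(i)}$. The predictions of this model on all $n$ inputs are then $K\alpha^{(i)}$. The LOO residuals and loss are

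$$\Delta_i^\lambda=Y_i-(K\alpha^{(i)})_i,\qquad L^\lambda_{\mathrm{LOO}}=\frac1n\sum_{i=1}^n\|\Delta_i^\lambda\|^2,\tag{1}$$

normalized as in Theorems 3.2 and 4.3 of [BHL].

For completeness we record the other theorem of [BHL], the closed-form formula. It follows in a few lines from Rippa's argument (Appendix A.1). We claim no novelty for it and do not use it later.

> **Proposition 3.1** ([BHL, Theorem 3.2]). For $\lambda>0$,
> $$\Delta_i^\lambda=\frac{Y_i-(HY)_i}{1-H_{ii}}.$$
> The LOO accuracy is the fraction of indices $i$ with $\operatorname{argmax}_k(Y_{ik}-\Delta_{ik}^\lambda)=\operatorname{argmax}_kY_{ik}$.

## 4 Leave-One-Out at the Interpolation Threshold

### 4.1 Double Descent

Each LOO model sees $n-1$ samples, so the interpolation threshold $m^*$ is the model size at which $\operatorname{rank}K=n-1$. As in the proof in [BHL], the labels form an arbitrary fixed vector $y\in\{-1,1\}^n$. Random labels independent of $K$ are covered by conditioning. We write

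$$L_n=L^n_{\mathrm{LOO}}(m^*)=\lim_{\lambda\to0}L^\lambda_{\mathrm{LOO}}.$$

**Intuition.** At the threshold, every prediction vector obeys one linear constraint: it is orthogonal to the null vector $g$ of $K$. A model that fits $n-1$ labels exactly must meet this constraint through its one remaining prediction. Its error there is $g^Ty/g_i$, which is large when $g_i$ is small. Among $n$ random coordinates, some coordinate is very likely to be small.

We work under the hypothesis of [BHL, Assumption 4.2], taken at the threshold.

**Assumption 4.1.** $K=V\operatorname{diag}(\omega_1,\dots,\omega_{n-1},0)V^T$, where $\omega_1,\dots,\omega_{n-1}>0$ and $V$ is Haar distributed on the orthogonal group $O(n)$.

This assumption concerns one $n$ at a time. An almost sure statement as $n\to\infty$ also needs a *coupling*, that is, a realization of all the models on one probability space, each with its given law. We allow this space to carry auxiliary random variables.

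> **Theorem 4.2.** Under Assumption 4.1, for each $n\ge2$ there is a variable $A_n\sim\Gamma(\frac12,1)$ such that
> $$\mathbb P(L_n<2nA_n)\le e^{-\sqrt n/3}.\tag{2}$$
> Under every coupling, almost surely $L_n\ge2nA_n$ for all large $n$, and $L_n\to\infty$ in probability.
>
> There is a coupling in which all the $A_n$ equal one variable $A\sim\Gamma(\frac12,1)$. In it, almost surely,
> $$L_n\ge2nA\ \text{ for all large }n,\qquad\text{and hence}\qquad L_n\to\infty.$$

The last assertion is [BHL, Theorem 4.3], with $\ge$ in place of $\gtrapprox$. The proof is in Appendix A.2, and Table 1 compares it with the original.

| Task | Proof in [BHL] | Present proof |
|---|---|---|
| Find the residuals | Closed-form formula, spectral expansion and its limit (Theorem 3.2, Corollary 3.3) | One inner product with the null vector |
| Produce the Gamma variable | Rotation, Gaussian representation, ratio of Gammas, Beta law and its limit (Lemmas B.2–B.6) | Scale the null vector to be Gaussian |
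| Produce the factor $n$ | Inequality for the sum of all inverse squares (Lemma B.1) | Keep one term |

*Table 1: The ingredients of the two proofs.*

**Remark.** The proof gives the factorization $L_n=2A_n\sum_ig_i^{-2}$ with $g\sim\mathcal N(0,I_n)$. By Cauchy–Schwarz, $L_n\ge2nA_n\cdot n/\|g\|^2$ for every $n$. This is exactly the intermediate bound $n^2B$ of [BHL], where $B$ is their Beta variable, so that bound is retained too.

### 4.2 Almost Sure Divergence

The proof in [BHL] passes from convergence in distribution to almost sure divergence without naming a coupling. Theorem 4.2 supplies one by taking literally the requirement that $A$ not depend on $n$. Almost sure divergence under every coupling would be a stronger statement, but it is false.

> **Proposition 4.3.** Suppose that the kernel matrices for $n=2,3,\dots$ satisfy Assumption 4.1 and are independent. Then $\liminf_nL_n=0$ almost surely.

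An example is $K=\Phi\Phi^T$, with a fresh $n\times(n-1)$ standard Gaussian feature matrix $\Phi$ for each $n$. The proof is in Appendix A.3. Appendix A.4 extends Theorem 4.2 to one-hot targets and shows that the typical height of the spike is of order $n^2$.

## 5 Conclusion

At the interpolation threshold, the LOO loss depends on the kernel only through its null direction. Representing that direction by a Gaussian vector splits the loss into a Gamma variable and a sum of inverse squares, one term of which already proves the theorem of [BHL]. The divergence always holds in probability, and it holds almost surely when the models share their Gamma variable.

## References

- D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* 16:125–127, 1974.
- G. Bachmann, T. Hofmann and A. Lucchi. Generalization through the lens of leave-one-out error. *ICLR*, 2022. arXiv:2203.03443.
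- M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS* 116:15849–15854, 2019.
- P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.* 31:377–403, 1979.
- T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50:949–986, 2022.
- S. Mei and A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.* 75:667–766, 2022.
- H. H. Nguyen and V. H. Vu. Normal vector of a random hyperplane. arXiv:1604.04897, 2016.
- S. Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. *Adv. Comput. Math.* 11:193–210, 1999.
- D. Shen, D. Song, P. Ding and J. S. Sekhon. Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769, 2023.
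- S. P. Singh, A. Lucchi, T. Hofmann and B. Schölkopf. Phenomenology of double descent in finite-width neural networks. *ICLR*, 2022. arXiv:2203.07337.
- M. Stone. Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. B* 36:111–147, 1974.
- Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations. arXiv:2607.09547, 2026.

## A Omitted Proofs

### A.1 Proof of Proposition 3.1

By the definition of $\alpha^{(i)}$, the matrix $(K+\lambda I)\alpha^{(i)}$ agrees with $Y$ outside row $i$. Row $i$ of $\alpha^{(i)}$ is zero, so (1) gives

$$(K+\lambda I)\alpha^{(i)}=Y-e_i\Delta_i^\lambda.$$

Multiply by the positive definite matrix $G=(K+\lambda I)^{-1}$ and take row $i$ to get $0=(GY)_i-G_{ii}\Delta_i^\lambda$. Since $\lambda G=I-H$, this is the stated formula. The claim about accuracy holds because the held-out prediction is $Y_i-\Delta_i^\lambda$. ∎

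### A.2 Proof of Theorem 4.2

**Step 1: a Gaussian null vector.** Take $\xi\sim\mathcal N(0,I_n)$ independent of the model and put $g=\|\xi\|Ve_n$, which spans $\ker K$. Given $\xi$, Haar invariance shows that $g$ has the same law as $V\xi$. Given $V$, the vector $V\xi$ is standard Gaussian. Hence $g\sim\mathcal N(0,I_n)$. In particular, almost surely no $g_i$ vanishes, and since $\|y\|^2=n$,

$$A_n:=\frac{(g^Ty)^2}{2n}\sim\Gamma(\tfrac12,1).$$

**Step 2: the residuals.** The form $a^TKa$ vanishes only on multiples of $g$, and no nonzero multiple has $a_i=0$. So $K_{-i}$ is positive definite, and the limit $\lambda\to0$ is obtained by setting $\lambda=0$. The model trained without sample $i$ then fits all the other labels exactly:

$$K\alpha^{(i)}=y-\Delta_i^0e_i.$$

Multiplying by $g^T$ gives $0=g^Ty-\Delta_i^0g_i$. Therefore

$$L_n=\frac1n\sum_{i=1}^n\Big(\frac{g^Ty}{g_i}\Big)^2=2A_n\sum_{i=1}^n\frac1{g_i^2}.\tag{3}$$

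**Step 3: one small coordinate.** The standard normal density exceeds $1/6$ on $[-1,1]$. By independence, for $0<s\le1$,

$$\mathbb P\big(|g_i|>s\text{ for all }i\big)\le(1-s/3)^n\le e^{-ns/3}.\tag{4}$$

If some $|g_i|\le n^{-1/2}$, that term of (3) alone gives $L_n\ge2nA_n$. Thus (4) with $s=n^{-1/2}$ proves (2).

The bounds in (2) are summable. By Borel–Cantelli, under every coupling, almost surely $L_n\ge2nA_n$ for all large $n$. To make the $A_n$ coincide, draw $A\sim\Gamma(\frac12,1)$ once, and for each $n$ draw $(K,g)$ from its conditional law given $A_n=A$. This preserves the law of each model, because $A_n$ has the same law as $A$. Since $A>0$ almost surely, $L_n\to\infty$ almost surely in this coupling. Divergence in probability follows, and it does not depend on the coupling. ∎

### A.3 Proof of Proposition 4.3

Suppose that $w_1,\dots,w_n$ each have a density bounded by $1/\sqrt\pi$. They need not be independent. Let $M>0$ and $a=1/(Mn)$. If $\sum_iw_i^{-2}\ge M^2n^2$, then $\sum_i\min(1,a^2/w_i^2)\ge1$. Since $\int_{\mathbb R}\min(1,a^2/x^2)\,dx=4a$, Markov's inequality gives

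$$\mathbb P\Big(\sum_iw_i^{-2}\ge M^2n^2\Big)\le\frac{4}{M\sqrt\pi}.\tag{5}$$

With $g$ as in Appendix A.2, put $Z=g^Ty/\sqrt n$ and $h=g-Zy/\sqrt n$. Then $Z$ is standard normal and independent of $h$. Each $h_i$ is centered normal with variance $1-1/n\ge1/2$, so (5) applies to $h$. Taking $M=5$ shows that $\sum_ih_i^{-2}<25n^2$ with probability at least $1/2$.

Fix $0<\delta\le1/10$. The independent event $|Z|\le\delta/n$ has probability at least $\delta/(3n)$. When both events occur, every $i$ satisfies $|h_i|>1/(5n)$ and $|g_i-h_i|\le1/(10n)$, so $|g_i|\ge|h_i|/2$. By (3),

$$L_n=Z^2\sum_ig_i^{-2}\le\frac{\delta^2}{n^2}\cdot100n^2=100\delta^2.$$

Hence $\mathbb P(L_n\le100\delta^2)\ge\delta/(6n)$. The events $\{L_n\le100\delta^2\}$ are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely infinitely many occur. Letting $\delta\to0$ along a sequence finishes the proof. ∎

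### A.4 Multi-class Targets and the Height of the Spike

If $Y$ is one-hot with a fixed number $C$ of classes, some column $y$ has $\|y\|^2\ge n/C$. Set $A_n=(g^Ty)^2/(2\|y\|^2)$, which again has law $\Gamma(\frac12,1)$. The residual computation in Step 2 holds for each column, so

$$L_n\ge\frac{2A_n}{C}\sum_ig_i^{-2}.$$

Taking $s=(Cn)^{-1/2}$ in (4) proves Theorem 4.2 with failure probability $e^{-\sqrt{n/C}/3}$. A factor $\frac12$ in the definition of the loss is absorbed in the same way.

For binary labels, (4) with $s=M/n$ and (5) with $w=g$ show that, for $1\le M\le n$,

$$\mathbb P\Big(\frac{2n^2A_n}{M^2}\le L_n\le2M^2n^2A_n\Big)\ge1-e^{-M/3}-\frac4{M\sqrt\pi}.$$

Thus $L_n/n^2$ is bounded away from both zero and infinity in probability.
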